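# Sharp Limits on Online Flow Anticipation in Content Delivery Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cache placement can be guided by *anticipated flows*, which are chosen before the demands are known and must match them only on average. Thomdapu, Katiyar, and Rajawat compute such flows by dual ascent and describe them as near-optimal for arbitrary demands. We determine how well any online policy can solve this relaxed problem when the aggregate demand per slot is bounded. For strictly convex increasing link costs that vanish at zero, we find the least per-file imbalance between flow and demand that is compatible with competitive ratio $R$. The formula is exact to within $1/T$ over a horizon of $T$ slots. For squared costs with matched link capacities, we also treat the imbalance summed over files, and prove that linear policies become optimal among all online policies as the library grows. In that setting, for $1\ll R\ll T$, dual ascent has imbalance asymptotic to $1/(2R)$. The optimum is $1/(6R)$ per file. For large libraries, the optimal total imbalance is $4/(9R)$. It falls to $1/(3R)$ if only the last slot counts and the capacity is at least twice the peak demand.

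## I. Introduction

A content delivery network has to fill its caches before it learns what the users will request. The resulting placement problem is combinatorial and changes with every shift in popularity. It is therefore attractive to solve a continuous problem online and derive the placement from its solution.

Thomdapu, Katiyar, and Rajawat [1] follow this route. Each file is assigned one flow from the cache and one from the root server, both with convex costs. The sum of the two flows must equal the demand on average over $T$ slots. The flows are updated by incremental dual ascent with step size $\mu$. Theorem 1 of [1] states that, for arbitrary demands, the average constraint is violated by $\mathcal O(1/(\mu T))$ and the gradient of the Lagrangian has norm $\mathcal O(1/\sqrt T)$.

The second bound does not control the cost. The gradient has $\mathcal O(T)$ coordinates, each carrying a factor $1/T$, so any bounded flows and multipliers satisfy it. This leaves open what cost is achievable at a given violation, and how close dual ascent comes to it.

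### A. Contributions

We compare online policies with the offline optimum of the relaxed problem in [1], and call the normalized violation the *imbalance*. All lower bounds allow the policy to randomize and to know the horizon.

1. For strictly convex increasing costs that vanish at zero, Theorem 1 gives the least per-file imbalance at every competitive ratio, to within $1/T$. It holds for every library size and all link capacities that cover the peak demand. It also shows that vanishing imbalance forces a constant worst-case excess cost.
2. For squared costs with capacities matched to the cheapest split, Theorem 2 shows that the least total imbalance tends to the value of a finite convex program as the library grows. A linear policy attains this value.
3. In the same setting, Theorem 3 finds the sharp asymptotic constants $4/9$ and $1/3$. The latter is attainable exactly when the capacity is at least twice the peak demand.
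4. Theorem 4 measures dual ascent against these limits. For the squared costs above, it asymptotically loses a factor $3$, $9/8$, or $3/2$, depending on the criterion. For a queueing cost suggested in [1], the factor can be arbitrarily large.

The results concern the relaxed flow problem. We make no claim about the hit rates of the storage heuristics in [1].

### B. Related work

Mannor, Tsitsiklis, and Yu [2] showed that the best reward in hindsight is generally unattainable under adversarial average constraints, and replaced it by a convexified target. The qualitative fact that cost and violation cannot both converge is an instance of their phenomenon. Our subject is the quantitative trade-off.

Much later work obtains sublinear regret by restricting the benchmark. It may be required to be feasible in every slot [3], [4], in every window [5], or for a tightened average constraint [6]. Castiglioni et al. [7] keep the benchmark that is feasible only on average. They secure a fraction of its reward that depends on a strict feasibility margin, which the equality constraint studied here does not have. To our knowledge, these results do not determine the trade-offs obtained below.

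We borrow several ideas. Spending exactly what a target ratio permits is the threat-based principle of El-Yaniv et al. [8], developed into CR-Pursuit by Lin et al. [9]. Theorem 1 adapts this principle and its stopping argument. Spreading a demand evenly over its available time goes back to Yao, Demers, and Shenker [10]. A linearly decreasing service rate arises in speed scaling when quadratic power is kept proportional to unfinished work [11]. Nakahira, Ferragut, and Wierman [12] optimize such profiles against unmet demand for Poisson arrivals and distributed policies. Thus the profiles in Sec. IV are familiar. What is new there is their optimality among all online policies under adversarial demands, which rests on the reduction in Lemma 2.

Sec. II sets up the problem. Secs. III and IV treat the per-file and the total imbalance, respectively. Sec. V compares the limits with dual ascent, and Sec. VI concludes. Proofs are in the appendices.

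**Notation:** Bold letters denote vectors and matrices, $\mathbf K_s$ is row $s$ of $\mathbf K$, and $[x]_+=\max\{x,0\}$. The derivative of a convex function means its right derivative.

## II. System Model and Problem Formulation

### A. Network setup

The relaxed problem in [1] separates across caches, so we consider one cache and $F$ files. The unit of flow is the peak aggregate demand. Hence the demands $\mathbf d(1),\dots,\mathbf d(T)\in\mathbb R_+^F$ are arbitrary subject to $\sum_f d_f(t)\le 1$.

In slot $t$, a policy selects nonnegative flows $x_f(t)$ from the cache and $y_f(t)$ from the root, subject to

$$\sum_f x_f(t)\le C^c,\qquad \sum_f y_f(t)\le C^r. \tag{1}$$

An online policy may use only the demands before slot $t$, the problem parameters, and private randomness. Write $z_f=x_f+y_f$, and define

$$u_f(t)=\frac1T\sum_{s\le t}d_f(s),\qquad b_f(t)=\sum_{s\le t}\big(d_f(s)-z_f(s)\big),$$

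$$\mathrm{ALG}=\frac1T\sum_{t,f}\big[\chi(x_f(t))+\varphi(y_f(t))\big].$$

The benchmark $\mathrm{OPT}$ is the offline minimum of this cost subject to (1) and $\mathbf b(T)=\mathbf 0$. The following assumptions are in force throughout.

**A1.** The capacities are positive and cover the peak demand: $C:=C^c+C^r\ge1$.

**A2.** The costs $\chi$ and $\varphi$ are continuous, strictly convex, and increasing on $[0,C^c]$ and $[0,C^r]$, with $\chi(0)=\varphi(0)=0$.

Thus fixed charges are subtracted before costs are compared. The least cost of carrying a flow $z\in[0,C]$ for one file is

$$h(z)=\min\{\chi(x)+\varphi(y):\ x+y=z,\ 0\le x\le C^c,\ 0\le y\le C^r\}.$$

The function $h$ is continuous, strictly convex, and strictly increasing, with $h(0)=0$. The minimizer $(x^\star(z),y^\star(z))$ is unique and continuous in $z$. Averaging the flows over time and applying Jensen's inequality gives

$$\mathrm{OPT}\ge\sum_f h(u_f(T)). \tag{2}$$

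Equality holds if only one file is requested.

Some results concern the squared costs used in the experiments of [1], with capacities matched to the cheapest split.

**A3.** $\chi(x)=a_xx^2/2$, $\varphi(y)=a_yy^2/2$, and $a_xC^c=a_yC^r$.

Under (A3), $h(z)=az^2/2$ with $a=a_xa_y/(a_x+a_y)$. The cheapest split satisfies (1) whenever $\sum_fz_f\le C$, so (2) is always an equality.

### B. Performance criteria

For $R>0$ and $\gamma\ge0$, a policy is *$(R,\gamma)$-competitive* if $\mathrm{ALG}\le R\cdot\mathrm{OPT}+\gamma$ on every demand sequence. We omit $\gamma$ when it is zero.

The *terminal imbalance* of a policy is the worst case of $\|\mathbf b(T)\|_p/T$. Its *running imbalance* is the worst case of $\max_t\|\mathbf b(t)\|_p/T$. The choice $p=\infty$ gives the per-file quantity in Theorem 1 of [1], and $p=1$ gives the total over the library. For randomized policies, $\mathrm{ALG}$ and $\|\mathbf b(t)\|_p$ are replaced by their expectations on each fixed sequence.

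Let $\epsilon_p^{\rm end}(R,\gamma)\le\epsilon_p^{\rm run}(R,\gamma)$ be the infima of these imbalances over all $(R,\gamma)$-competitive online policies. The next lemma, proved in Appendix A, simplifies the lower bounds.

**Lemma 1.** Any cost and imbalance guarantees met by an online policy are also met by a deterministic online policy that gives equal flows to files with equal demand histories.

## III. The Per-File Trade-off

### A. A policy that tracks the cost allowance

A file with normalized cumulative demand $u$ has earned a cost allowance of $Rh(u)+\gamma$. We first turn this allowance into a convex spending schedule $G$ on $[0,1]$.

If $\gamma=0$, let $u_0=0$ and $G=Rh$. Otherwise, let $u_0$ minimize $(Rh(u)+\gamma)/u$ over $(0,1]$, and let

$$G(u)=\begin{cases}\dfrac{u}{u_0}\,\big(Rh(u_0)+\gamma\big),&u\le u_0,\\[4pt] Rh(u)+\gamma,&u\ge u_0.\end{cases}$$

By the choice of $u_0$, the function $G$ is convex, $G(0)=0$, and $G\le Rh+\gamma$. Define

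$$q(u)=h^{-1}\big(\min\{G'(u),h(1)\}\big),\qquad I(R,\gamma)=\int_0^1\big(1-q(u)\big)\,du. \tag{3}$$

On $(0,1)$, the function $q$ is positive and nondecreasing. The policy sends nothing in slot 1, and afterwards sends

$$\big(x_f(t+1),\,y_f(t+1)\big)=T\int_{u_f(t-1)}^{u_f(t)}\big(x^\star(q(u)),\,y^\star(q(u))\big)\,du. \tag{4}$$

### B. Optimality of the policy

**Theorem 1.** Under (A1)–(A2), the following hold for all $F$, $T$, $R>0$, and $\gamma\ge0$.

(a) Policy (4) satisfies (1), is $(R,F\gamma)$-competitive, and has $0\le b_f(t)\le 1+T\,I(R,\gamma)$ for all $f$ and $t$.

(b) We have $\epsilon_\infty^{\rm run}(R,\gamma)\ge I(R,\gamma)-1/T$. The same bound holds for $\epsilon_\infty^{\rm end}(R,\gamma)$ if $\gamma=0$ or $C=1$. Half of the bound holds for $\epsilon_\infty^{\rm end}(R,\gamma)$ in all cases.

In particular, both $\epsilon_\infty^{\rm end}(R)$ and $\epsilon_\infty^{\rm run}(R)$ lie within $1/T$ of

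$$I(R,0)=\int_0^1\Big(1-h^{-1}\big(\min\{Rh'(u),h(1)\}\big)\Big)\,du.$$

For a single file, the theorem also determines $\epsilon_\infty^{\rm run}(R,\gamma)$ to within $1/T$ for every $\gamma$.

**Corollary 1.** (a) Under (A1)–(A2), let $J=\max_{0\le u\le1}\{uh(1)-h(u)\}>0$. Any sequence of online policies whose terminal imbalance vanishes as $T\to\infty$ has worst-case excess cost $\mathrm{ALG}-\mathrm{OPT}\ge J-o(1)$.

(b) If (A3) also holds, then

$$I(R,0)=\frac1{6R}\quad(R\ge\tfrac12),\qquad I(1,\gamma)=\frac16\Big[1-(8\gamma/a)^{3/4}\Big]_+ .$$

Both results are proved in Appendix B. By part (a) of the corollary, no online algorithm can turn the guarantee in [1] into near-optimality of the cost. For the squared costs in (A3), an imbalance of $\mathcal O(1/T)$ forces a competitive ratio of $\Omega(T)$. At the other extreme, matching the offline cost forces an imbalance of at least $1/6-1/T$.

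### C. Implementation and intuition

Policy (4) serves a fraction $q$ of each new demand, and the fraction grows with the past demand for the file. Under (A3) with $\gamma=0$, it is $q(u)=\min\{1,\sqrt{2Ru}\}$. The update then takes $\mathcal O(F)$ operations. It depends on $R$ and $T$ only through $R/T$, which plays the role of a step size.

The policy never repays what it withholds. This is harmless under a per-file criterion, but the shortfalls may add up over a large library. We therefore turn to the total imbalance.

## IV. The Trade-off for the Total Imbalance

This section assumes (A1)–(A3) and $\gamma=0$. The symbol $\bullet$ stands for either "end" or "run".

### A. Reduction to linear policies

Let $\mathcal K_n(e)$ be the set of nonnegative $n\times n$ matrices with $K_{st}=0$ for $t<s$ that satisfy

$$\sum_tK_{st}\le1,\qquad \sum_sK_{st}\le C,\qquad \|\mathbf K_s\|_2^2\le e \tag{5}$$

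in every row and column. The entry $K_{st}$ represents the fraction of the demand of slot $s$ that is served in slot $t$. The backlog under full load is

$$Q_\tau(\mathbf K)=\sum_{s\le\tau}\Big(1-\sum_{t\le\tau}K_{st}\Big),\qquad Q^{\rm end}=Q_n,\qquad Q^{\rm run}=\max_\tau Q_\tau .$$

A $T\times T$ matrix of this kind with zero diagonal defines the *linear policy* $\mathbf z(t)=\sum_{s<t}K_{st}\mathbf d(s)$, with the cheapest split between the links.

The following lemma extracts such a matrix from an arbitrary policy, at a time resolution of $m$ slots.

**Lemma 2.** Let $n,m,M$ be positive integers with $nm\le T$, $M\ge n$, and $F\ge2nM^2$. Suppose an $R$-competitive online policy has total imbalance at most $\epsilon$ in the sense $\bullet$. Then there is a matrix

$$\mathbf K\in\mathcal K_n\Big(\big(1+\tfrac{3n}M\big)\tfrac{mR}T\Big)\qquad\text{with}\qquad Q^\bullet(\mathbf K)\le \frac{\epsilon T}m .$$

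If $m=1$, the matrix can be chosen with zero diagonal.

The proof spreads the demand of each period over a group of new files. Changing the group sizes changes the weight of each period in the cost while leaving the load unchanged. The minimax theorem then yields one matrix that is good for all periods at once.

Now consider the convex program

$$V^\bullet(R)=\frac1T\min\big\{Q^\bullet(\mathbf K):\ \mathbf K\in\mathcal K_T(R/T),\ K_{ss}=0\text{ for all }s\big\}. \tag{6}$$

**Theorem 2.** Under (A1)–(A3), for every $F$ there is an $R$-competitive linear policy with total imbalance at most $V^\bullet(R)$. If $F\ge2TM^2$ for an integer $M\ge T$, then

$$V^\bullet(R)-\frac{2T}{M}\ \le\ \epsilon_1^\bullet(R)\ \le\ V^\bullet(R).$$

Hence $\lim_{F\to\infty}\epsilon_1^\bullet(R)=V^\bullet(R)$ for every $T$ and $R$.

Lemma 2 and Theorem 2 are proved in Appendix C.

### B. Sharp constants

Two linear policies are of particular interest. The first has triangular weights:

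$$K_{s,s+j}=\frac{2(\ell+1-j)}{\ell(\ell+1)},\qquad 1\le j\le\min\{\ell,T-s\},\qquad \ell=\Big\lceil\frac{4T}{3R}\Big\rceil. \tag{7}$$

The second has flat weights and speeds up near the horizon:

$$K_{s,s+j}=\frac1{\sqrt{\ell\min\{\ell,T-s\}}},\qquad 1\le j\le\min\{\ell,T-s\},\qquad \ell=\Big\lceil\frac TR\Big\rceil. \tag{8}$$

All other entries are zero.

**Theorem 3.** Assume (A1)–(A3). Policy (7) is $R$-competitive and has running total imbalance at most $\frac4{9R}+\frac1T$. If $C\ge2$, policy (8) is $R$-competitive and has terminal total imbalance at most $\frac1{3R}+\frac4{3T}$.

Now fix $C$, and let $R$, $T/R$, and $F$ tend to infinity at arbitrary relative rates. Then:

(a) $R\,\epsilon_1^{\rm run}(R)\to4/9$ for every $C\ge1$.

(b) $R\,\epsilon_1^{\rm end}(R)\to4/9$ if $C=1$, and $R\,\epsilon_1^{\rm end}(R)\to1/3$ if $C\ge2$.

(c) If $1<C<2$, every limit point of $R\,\epsilon_1^{\rm end}(R)$ lies in

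$$\Big[\ \frac13+\frac{(2-C)^4}{256},\ \ \frac{5-C}9\ \Big].$$

The proof is in Appendix D. Spare capacity does not change the constant for the running imbalance. For the terminal imbalance, any spare capacity helps, and the benefit is exhausted precisely at $C=2$. Unlike Theorem 2, this result does not need the library to be large relative to the horizon.

## V. Comparison with Dual Ascent

The algorithm of [1] selects the flows that minimize $\sum_f[\chi(x_f)+\varphi(y_f)-\lambda_f(t)(x_f+y_f)]$ subject to (1). It then updates the prices by

$$\boldsymbol\lambda(t+1)=\boldsymbol\lambda(t)+\mu\big(\mathbf d(t)-\mathbf z(t)\big).$$

We take $\boldsymbol\lambda(1)=\mathbf 0$. For the costs below, a positive initial price gives an infinite competitive ratio on the zero demand sequence.

**Theorem 4.** (a) Assume (A1)–(A3), $T\ge2$, and $\eta:=\mu/a\in(0,1]$. The competitive ratio of dual ascent and each of its four imbalances are exactly

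$$R_\eta=\frac{T\eta}{2-\eta}\big(1-(1-\eta)^{2T-2}\big),\qquad \epsilon_\eta=\frac{1-(1-\eta)^T}{\eta T}.$$

In particular, $R_\eta\epsilon_\eta\to1/2$ as $\eta\to0$ and $\eta T\to\infty$. No step size $\mu>a$ improves on $\mu=a$ in either respect.

(b) Fix $\kappa>1$. Let $F=1$, $C^c=C^r=1/2$, and $\chi(x)=\varphi(x)=x^2/(\kappa/2-x)$, so that $h(z)=z^2/(\kappa-z)$. As $\mu\to0$ and $\mu T\to\infty$, policy (4) can achieve a competitive ratio no larger than that of dual ascent, with an imbalance smaller by a factor of at least $\Gamma-o(1)$, where

$$\Gamma=\frac{h'(1)}{2\int_0^1h}=\frac{2\kappa-1}{(\kappa-1)^2\big(2\kappa^2\ln\frac{\kappa}{\kappa-1}-2\kappa-1\big)} .$$

The proof is in Appendix E. The cost in part (b) is the queueing penalty proposed in [1]. The factor $\Gamma$ exceeds $46$ at $\kappa=1.1$ and diverges as $\kappa\downarrow1$.

For the squared costs in (A3), the table lists the limit of the competitive ratio times the imbalance when $1\ll R\ll T$.

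| Imbalance criterion | Dual ascent | Best online policy | Factor lost |
|---|---|---|---|
| Per file, running or terminal, any $F$ | $1/2$ | $1/6$ | $3$ |
| Total, running, $F\to\infty$ | $1/2$ | $4/9$ | $9/8$ |
| Total, terminal, $C=1$, $F\to\infty$ | $1/2$ | $4/9$ | $9/8$ |
| Total, terminal, $C\ge2$, $F\to\infty$ | $1/2$ | $1/3$ | $3/2$ |

## VI. Conclusion and Future Scope

Under arbitrary demands, anticipated flows cannot approach both feasibility and the offline cost. We have determined the trade-off between competitive ratio and per-file imbalance for general strictly convex costs. We have also determined it for the total imbalance with squared costs, matched capacities, and large libraries. In the latter setting, with $1\ll R\ll T$, the running imbalance of dual ascent can be reduced by one ninth and no more.

Several questions remain. For $1<C<2$, we have the program (6) and the bounds of Theorem 3(c), but no closed form. The optimal total imbalance for a fixed library of two or more files is open, as is its value for other costs. It would also be useful to test whether the flows in (4) and (7) lead to better storage decisions.

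## Appendix A: Proof of Lemma 1

Replace the flows in each slot by their expectations. The resulting policy is deterministic and online. The constraints (1), the cost, and the norms of $\mathbf b(t)$ are convex in the flows, so all guarantees survive.

Relabeling the files also preserves the guarantees. Average the policy over all $F!$ relabelings, using convexity again. The averaged policy commutes with permutations of the files. Exchanging two files with equal histories leaves the history unchanged, so these files receive equal flows. ∎

## Appendix B: Proofs of Theorem 1 and Corollary 1

### 1) Proof of Theorem 1(a)

The measure $T\,du$ gives the interval in (4) mass $d_f(t)\le1$. Thus $x_f(t+1)\le C^cd_f(t)$ and $y_f(t+1)\le C^rd_f(t)$, which implies (1).

Place the remaining mass $1-d_f(t)$ on the zero flow and apply Jensen's inequality:

$$\chi(x_f(t+1))+\varphi(y_f(t+1))\le T\int_{u_f(t-1)}^{u_f(t)}h(q(u))\,du\le T\big[G(u_f(t))-G(u_f(t-1))\big].$$

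Summing and using (2) gives $\mathrm{ALG}\le\sum_fG(u_f(T))\le R\cdot\mathrm{OPT}+F\gamma$. Finally,

$$b_f(t)=d_f(t)+T\int_0^{u_f(t-1)}\big(1-q(u)\big)\,du\ \in\ [0,\ 1+T\,I(R,\gamma)].$$

### 2) Proof of Theorem 1(b)

Write $I=I(R,\gamma)$. We may assume that $I>1/T$ and, by Lemma 1, that the policy is deterministic.

Let $u^*=\sup\{u:q(u)<1\}$. Since $q$ is constant on $(0,u_0)$ and $I>0$, we have $u^*\ge u_0$. Also, $h(q)=G'$ on $(0,u^*)$, and $I=\int_0^{u^*}(1-q)$.

Put $L=\lfloor Tu^*\rfloor$ and choose $0\le t_0\le T-L$. Request one unit of file 1 in each of the slots $t_0+1,\dots,t_0+L$, and nothing earlier. Let $\zeta_j=z_1(t_0+j)$.

If all demand stopped after $j-1$ of these requests, the flows $\zeta_1,\dots,\zeta_j$ would be unchanged and $\mathrm{OPT}$ would equal $h((j-1)/T)$. Therefore

$$\frac1T\sum_{i\le j}h(\zeta_i)\le Rh\Big(\frac{j-1}T\Big)+\gamma,\qquad 1\le j\le L.$$

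Define $\zeta(u)=\zeta_j$ on $(\frac{j-1}T,\frac jT]$, and $\zeta(u)=0$ on $(\frac LT,u^*]$. Since $h$ is increasing, it follows that

$$\int_0^vh(\zeta)\le Rh(v)+\gamma=G(v)=\int_0^vh(q)\qquad\text{for }u_0\le v\le u^*. \tag{9}$$

Let $\omega(u)=1/h'(q(u))$ on $(0,u^*)$. This function is positive, finite, nonincreasing, and constant on $(0,u_0)$. Each nonempty level set $\{\omega>\sigma\}$ is therefore an interval from $0$ to some $v\in[u_0,u^*]$. Apply (9) to these intervals and integrate over $\sigma>0$. By Tonelli's theorem,

$$\int_0^{u^*}\omega\,h(\zeta)\le\int_0^{u^*}\omega\,h(q).$$

The right side is finite because $h(q)/h'(q)\le q\le1$. Convexity gives $\zeta-q\le\omega\,(h(\zeta)-h(q))$ pointwise. Hence $\int_0^{u^*}\zeta\le\int_0^{u^*}q$, and

$$b_1(t_0+L)-b_1(t_0)=L-\sum_{j\le L}\zeta_j\ \ge\ Tu^*-1-T\int_0^{u^*}q\ =\ TI-1. \tag{10}$$

It remains to choose $t_0$.

**Case 1: running imbalance.** Take $t_0=0$.

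**Case 2: terminal imbalance with $C=1$.** Take $t_0=0$ and continue the requests until slot $T$. Since $z_1(t)\le1$, the backlog never decreases.

**Case 3: terminal imbalance with $\gamma=0$.** Take $t_0=T-L$. The policy must send nothing on the zero demand sequence, so $b_1(t_0)=0$.

**Case 4: terminal imbalance in general.** Take $t_0=T-L$, and let $\epsilon$ be the imbalance of the policy. Its guarantee on the zero demand sequence forces $b_1(t_0)\ge-\epsilon T$. Since $b_1(T)\le\epsilon T$, inequality (10) gives $2\epsilon\ge I-1/T$. ∎

### 3) Proof of Corollary 1

Strict convexity gives $J>0$. Take $R=1$ and $0<\gamma<J$. Then $G'(0)=\min_u(h(u)+\gamma)/u<h(1)$, so $I(1,\gamma)>0$. By Theorem 1(b), policies with vanishing imbalance fail to be $(1,\gamma)$-competitive for large $T$. This proves (a).

Under (A3) with $\gamma=0$, we have $q(u)=\min\{1,\sqrt{2Ru}\}$, and integration gives $I=1/(6R)$ for $R\ge1/2$. For $R=1$ and $\gamma\le a/8$, we have $u_0=\sqrt{2\gamma/a}\le1/2$, and

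$$I=\int_0^{1/2}\Big(1-\sqrt{2\max\{u,u_0\}}\Big)du=\frac16-\frac{\sqrt2}3u_0^{3/2}=\frac16\Big(1-(8\gamma/a)^{3/4}\Big).$$

For larger $\gamma$, we have $G'(0)\ge h(1)$ and $I=0$. ∎

## Appendix C: Proofs of Lemma 2 and Theorem 2

### 1) Proof of Lemma 2

Take the policy to be as in Lemma 1. Under (A3), its cost guarantee implies

$$\sum_{t,f}z_f(t)^2\le\frac RT\sum_f\Big(\sum_td_f(t)\Big)^2. \tag{11}$$

Let $\mathcal P$ be the set of nonnegative upper triangular $n\times n$ matrices that satisfy the first two constraints in (5) and have $Q^\bullet\le\epsilon T/m$. If $m=1$, also require a zero diagonal. This set is compact and convex. Put $\theta=1+3n/M$. We first show that, for every probability vector $\mathbf w\in\mathbb R^n$, some $\mathbf K\in\mathcal P$ satisfies

$$\sum_sw_s\|\mathbf K_s\|_2^2\le\theta\,\frac{mR}T. \tag{12}$$

**Step 1: the demands.** Let $N_s=\lfloor M/\max\{w_s,1/M\}\rfloor$, so that $M\le N_s\le M^2$. Since $\lfloor x\rfloor\ge xM/(M+1)$ for $x\ge M$, we have

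$$w_s\le\frac M{N_s},\qquad \sum_s\frac M{N_s}\le\Big(1+\frac1M\Big)\Big(1+\frac nM\Big)\le\theta. \tag{13}$$

Choose disjoint groups of files of sizes $N_1,\dots,N_n$. Their total size $N$ is at most $F/2$. Divide the last $nm$ slots into $n$ blocks of length $m$. In each slot of block $s$, request $1/N_s$ of every file in group $s$. There are no other requests.

For $t\ge s$, let $m\tilde K_{st}$ be the total flow given to group $s$ during block $t$. Set the other entries to zero, and also set the diagonal to zero if $m=1$. By (1), the column sums of $\tilde{\mathbf K}$ are at most $C$.

**Step 2: the cost.** Group $s$ and block $t$ account for $mN_s$ terms on the left of (11). By the Cauchy–Schwarz inequality, these terms sum to at least $m\tilde K_{st}^2/N_s$. The right side of (11) equals $(R/T)\,m^2\sum_s1/N_s$. Therefore

$$\sum_s\frac{\|\tilde{\mathbf K}_s\|_2^2}{N_s}\le\frac{mR}T\sum_s\frac1{N_s}.$$

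Multiplying by $M$ and using (13) shows that $\tilde{\mathbf K}$ satisfies (12).

**Step 3: the imbalance.** Consider the end of block $\tau$. Each of the $F-N$ files that are never requested has received the same cumulative flow $\pi\ge0$. A file in group $s$ is treated like these files up to and including the first slot of block $s$. So group $s\le\tau$ has demand $m$ and has received at most $N_s\pi+m\sum_{t\le\tau}\tilde K_{st}$. When $m=1$, the term $N_s\pi$ also covers the deleted diagonal entry. At this time,

$$\|\mathbf b\|_1\ge\sum_{s\le\tau}\Big(m\Big[1-\sum_{t\le\tau}\tilde K_{st}\Big]_+-N_s\pi\Big)+(F-N)\pi\ \ge\ m\sum_{s\le\tau}\Big[1-\sum_{t\le\tau}\tilde K_{st}\Big]_+,$$

where we used $F\ge2N$.

Obtain $\mathbf K$ by cutting off each row of $\tilde{\mathbf K}$ when its partial sum reaches one. No entry increases, and the last expression equals $mQ_\tau(\mathbf K)$. Thus $\mathbf K\in\mathcal P$, and (12) holds.

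**Step 4: one matrix for all weights.** We use the minimax theorem [13]. It states that $\min\max=\max\min$ for a continuous function on a product of compact convex sets that is convex in the minimizing variable and concave in the maximizing one. With (12), it yields

$$\min_{\mathbf K\in\mathcal P}\max_s\|\mathbf K_s\|_2^2=\max_{\mathbf w}\min_{\mathbf K\in\mathcal P}\sum_sw_s\|\mathbf K_s\|_2^2\le\theta\,\frac{mR}T .$$

A minimizer on the left is the required matrix. ∎

### 2) Proof of Theorem 2

Let $\mathbf K$ be feasible for (6), and run its linear policy. The column constraints give $\sum_fz_f(t)\le C$, so (1) holds. By the triangle inequality,

$$\Big(\sum_tz_f(t)^2\Big)^{1/2}\le\sum_sd_f(s)\|\mathbf K_s\|_2\le\sqrt{R/T}\,\sum_sd_f(s).$$

Squaring and summing over files shows that the policy is $R$-competitive. Moreover,

$$\mathbf b(\tau)=\sum_{s\le\tau}\Big(1-\sum_{t\le\tau}K_{st}\Big)\mathbf d(s).$$

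The coefficients are nonnegative, so $\|\mathbf b(\tau)\|_1\le Q_\tau(\mathbf K)$. This proves the upper bound.

Conversely, take any $R$-competitive policy with total imbalance $\epsilon$. Apply Lemma 2 with $n=T$ and $m=1$, and let $\theta=1+3T/M$. The matrix $\mathbf K/\sqrt\theta$ is feasible for (6). The entries of $\mathbf K$ sum to at most $T$, so this scaling raises each $Q_\tau$ by at most $T(1-\theta^{-1/2})\le T(\theta-1)/2$. Hence $V^\bullet(R)\le\epsilon+2T/M$. ∎

## Appendix D: Proof of Theorem 3

### 1) Upper bounds

By the proof of Theorem 2, it suffices to check (5) with $e=R/T$ and to bound $Q^\bullet$.

The weights $k_j=2(\ell+1-j)/(\ell(\ell+1))$, $1\le j\le\ell$, in (7) satisfy

$$\sum_jk_j=1,\qquad\sum_jk_j^2=\frac{2(2\ell+1)}{3\ell(\ell+1)}\le\frac4{3\ell}\le\frac RT,\qquad\sum_jjk_j=\frac{\ell+2}3 .$$

All row and column sums are thus at most one. Also,

$$Q_\tau\le\sum_{i\ge0}\sum_{j>i}k_j=\frac{\ell+2}3\le\frac{4T}{9R}+1 .$$

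In (8), each row has squared norm at most $1/\ell\le R/T$, and row $s$ sums to $\sqrt{\min\{\ell,T-s\}/\ell}\le1$. Since $K_{s,s+j}\le(\ell j)^{-1/2}$, each column sums to at most $\sum_{j=1}^\ell(\ell j)^{-1/2}\le2$. Finally,

$$Q_T\le\sum_{i=0}^{\ell-1}\big(1-\sqrt{i/\ell}\big)\le1+\frac\ell3\le\frac T{3R}+\frac43 .$$

For $1<C<2$, mix the two matrices with weights $2-C$ and $C-1$. The column sums are at most $(2-C)+2(C-1)=C$, and the row constraints hold by convexity. The resulting constant is $\frac49(2-C)+\frac13(C-1)=\frac{5-C}9$.

### 2) Lower bounds

Fix an integer $k\ge2$, and set

$$n=k^2,\qquad M=k^3,\qquad\theta=1+\frac3k,\qquad m=\Big\lfloor\frac T{\theta kR}\Big\rfloor .$$

As $R$, $T/R$, and $F$ grow, the hypotheses of Lemma 2 eventually hold, and $mR/T\to1/(\theta k)$. The lemma supplies a matrix in $\mathcal K_n(1/k)$, so

$$\liminf R\,\epsilon_1^\bullet(R)\ \ge\ \frac1{\theta k}\min_{\mathbf K\in\mathcal K_n(1/k)}Q^\bullet(\mathbf K). \tag{14}$$

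We bound the right side as $k\to\infty$. The error terms below are uniform in $\mathbf K$.

**Running imbalance.** Let $\ell=\lceil4k/3\rceil$. For each $s\le n-\ell+1$, the Cauchy–Schwarz inequality gives

$$\sum_{\tau=s}^{s+\ell-1}\Big(1-\sum_{t\le\tau}K_{st}\Big)=\ell-\sum_{j=0}^{\ell-1}(\ell-j)K_{s,s+j}\ \ge\ \ell-\Big(\frac1k\sum_{i=1}^\ell i^2\Big)^{1/2}=\Big(\frac43-\frac89+o(1)\Big)k .$$

Every summand in the definition of $Q_\tau$ is nonnegative. Summing over $s$ therefore gives

$$nQ^{\rm run}\ge\sum_\tau Q_\tau\ge(n-\ell+1)\Big(\frac49-o(1)\Big)k .$$

Since $\ell/n\to0$, inequality (14) proves (a).

**Terminal imbalance with $C=1$.** Here $Q_\tau-Q_{\tau-1}=1-\sum_sK_{s\tau}\ge0$. Thus $Q^{\rm end}=Q^{\rm run}$, and the preceding bound applies.

**Terminal imbalance in general.** Put $\beta=[2-C]_+/4$ and $v=\lfloor\beta^2k\rfloor$. Let $W$ be the sum of the entries in the last $k$ rows, so that $Q^{\rm end}\ge k-W$.

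Give the last $v$ columns weight $1-\beta$, and the others weight one. By the column constraints, this weighting lowers $W$ by at most $\beta Cv$. The $j$-th row from the bottom is supported on the last $j$ columns. On these columns, the weight vector has squared norm $j-(2\beta-\beta^2)\min\{j,v\}$. By the Cauchy–Schwarz inequality and the bound $\sqrt{j-c}\le\sqrt j-c/(2\sqrt j)$,

$$\begin{aligned}W&\le\beta Cv+\sum_{j=1}^k\sqrt{\frac{j-(2\beta-\beta^2)\min\{j,v\}}k}\\&\le\beta Cv+\sum_{j=1}^k\sqrt{\frac jk}-\Big(\beta-\frac{\beta^2}2\Big)v\sum_{j=v+1}^k\frac1{\sqrt{jk}}\\&=k\Big(\frac23-\beta^3\big[(2-\beta)(1-\beta)-C\big]+o(1)\Big).\end{aligned}$$

If $C\ge2$, then $\beta=0$. Otherwise $C=2-4\beta$, and the square bracket is at least $\beta$. In both cases $Q^{\rm end}\ge(\frac13+\beta^4-o(1))k$. Together with (14) and the upper bounds, this proves (b) and (c). ∎

## Appendix E: Proof of Theorem 4

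### 1) Proof of Theorem 4(a)

While the prices are nonnegative and the unconstrained minimizer satisfies (1), the primal update is the cheapest split of $\mathbf z=\boldsymbol\lambda/a$. The dual update then reads

$$\mathbf z(t+1)=(1-\eta)\mathbf z(t)+\eta\,\mathbf d(t).$$

By induction, $\mathbf z(t)\ge\mathbf 0$ and $\sum_fz_f(t)\le1\le C$, so this description holds in every slot. Dual ascent is therefore the linear policy with $K_{s,s+j}=\eta(1-\eta)^{j-1}$ for $j\ge1$.

The first row has the largest norm, and $T\|\mathbf K_1\|_2^2=R_\eta$. By Appendix C, the competitive ratio is at most $R_\eta$. A single request in slot 1 attains it.

Likewise, $\|\mathbf b(\tau)\|_1\le Q_\tau=(1-(1-\eta)^\tau)/\eta$, which is nondecreasing in $\tau$. Requesting one unit of the same file in every slot attains this bound in both norms. So all four imbalances equal $\epsilon_\eta$.

At $\mu=a$, the ratio is $T$ and the imbalance is $1/T$. For $\mu>a$, a small request in slot 1 gives a ratio of at least $T\eta^2>T$. A single unit request in slot $T$ gives an imbalance of $1/T$.

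### 2) Proof of Theorem 4(b)

Here $z(t)=g(\mu b(t-1))$, where $g(\lambda)$ minimizes $h(z)-\lambda z$ over $[0,1]$. Put $\eta=\mu/h''(0)$, which is eventually less than one.

First request an amount $\delta$ in slot 1 only, and let $\delta\downarrow0$ with $\mu$ and $T$ fixed. To the right of zero,

$$g(\lambda)=\frac{\lambda}{h''(0)}+o(\lambda),\qquad h(z)=\frac{h''(0)}2z^2+o(z^2).$$

By induction, $z(t+1)=\delta\eta(1-\eta)^{t-1}+o(\delta)$. The competitive ratio of dual ascent is therefore at least $R_\eta$. In the stated regime, $R_\eta=(1+o(1))\,\mu T/(2h''(0))$.

Next request one unit in every slot, and fix $0<\sigma<1$. The backlog never decreases. It grows by at least $1-\sigma$ in each slot that starts with $\mu b\le h'(\sigma)$. Thus $b(T)\ge\min\{(1-\sigma)T,\ h'(\sigma)/\mu\}$. Letting $\mu T\to\infty$ and then $\sigma\uparrow1$ shows that dual ascent has imbalance at least

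$$\frac{h'(1)-o(1)}{\mu T}. \tag{15}$$

Finally, run policy (4) with $R=R_\eta$ and $\gamma=0$. The power series of $h$ has nonnegative coefficients, so $h'(u)\ge h''(0)u$. For $z\le1$, the inequality $q(u)<z$ therefore implies $u<h(z)/(Rh''(0))$. Writing $|\cdot|$ for Lebesgue measure,

$$I(R,0)=\int_0^1\big|\{u:q(u)<z\}\big|\,dz\le\frac1{Rh''(0)}\int_0^1h(z)\,dz .$$

By Theorem 1(a) and $\mu\to0$, the imbalance of this policy is at most $(2\int_0^1h+o(1))/(\mu T)$. Comparison with (15) gives the factor $\Gamma$. Its explicit form follows from

$$h'(1)=\frac{2\kappa-1}{(\kappa-1)^2},\qquad\int_0^1h=\kappa^2\ln\frac\kappa{\kappa-1}-\kappa-\frac12 .$$

This completes the proof. ∎
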